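# Kernel MMD Between Gaussians by a Single Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The subject of this note is the exact formula of Reddi, Ramdas, Póczos, Singh and Wasserman for the Maximum Mean Discrepancy (MMD) between two normal distributions with a common covariance. We prove it with one translation of the integration variable, followed by a comparison of total masses. The proof covers every covariance matrix, singular or not. It needs no Fourier analysis, no matrix inversion identity and no theorem about sums of normal variables. We also give short proofs of the same authors' two approximate formulas, with corrected constants and explicit remainders.

## 1 Introduction

A kernel two-sample test compares two distributions by estimating the distance between their embeddings in a reproducing kernel Hilbert space. This distance is the MMD of Gretton et al. [2012]. Its estimation error has a bound free of the dimension $d$, but the distance itself can become very small as $d$ grows.

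Reddi et al. [2014] showed this through three examples. Their main theorem (Theorem 2 there, and Proposition 1 in the later version) computes the MMD between mean-separated Gaussians under the Gaussian kernel. It is the only exact formula of the three, and their analysis of the median heuristic rests on it. Their conclusions about test power come from simulations and are not treated here.

We will prove this theorem directly from the definition of a normal vector. The usual derivations evaluate a Gaussian integral and then rearrange the answer, or else quote its value. That evaluation turns out to be unnecessary.

## 2 Summary of Contributions

**The main formula.** Theorem 1 is the formula of Reddi et al. at full strength. Its whole proof is Appendix A, and the only algebra in it is the cancellation of two cross terms. Section 3.1 compares it with earlier proofs.

**What is borrowed.** The formula is known, and the tools are classical. The translation is a form of completing the square, and is the finite-dimensional case of the shift of Cameron and Martin [1944]. Its parametrization comes from the dual form of ridge regression [Saunders et al., 1998]. Dropping constants and recovering them by normalization is also standard. The closest arguments we know are the one-dimensional calculation in Dudley's notes and the multivariate one in Bishop [2006, Sec. 2.3], which needs a partitioned inverse formula. Our contribution is to arrange these tools so that no such formula is needed.

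**The other two examples.** Theorems 2 and 3 are rigorous versions of Theorems 3 and 4 of Reddi et al. The proof of the main formula does not depend on them.

Statements are in Section 3, and proofs are in the Appendix.

## 3 The Population MMD in High Dimensions

For a bounded continuous positive definite kernel $k$, let $m_p=\mathbb E_{X\sim p}\,k(X,\cdot)$ and $\mathrm{MMD}(p,q)=\|m_p-m_q\|_{\mathcal H}$. Expanding the square gives

$$\mathrm{MMD}^2(p,q)=\mathbb E\,k(X,X')+\mathbb E\,k(Y,Y')-2\,\mathbb E\,k(X,Y),\tag{1}$$

where $X,X'\sim p$ and $Y,Y'\sim q$ are independent [Gretton et al., 2012, Lemma 6].

The Gaussian and Laplace kernels with bandwidth $\gamma>0$ are $\exp(-\|x-y\|^2/2\gamma^2)$ and $\exp(-\|x-y\|_1/\gamma)$. The distribution $\mathcal N(\mu,\Sigma)$ is the law of $\mu+\Sigma^{1/2}Z$ with $Z$ standard normal. We write $|\cdot|$ for the determinant of a matrix, and $\Delta=\mu_1-\mu_2$.

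### 3.1 The Work in Earlier Proofs

We know of three routes to the main formula.

**Fourier transforms.** Reddi et al. use Bochner's theorem to express the MMD through characteristic functions. They evaluate the resulting integral by a matrix substitution and a complex completion of the square.

**Direct integration.** Alon et al. [2021, Theorem 1 and Lemma 4] use the normality of $X-Y$, complete the square in terms of the inverse covariance, integrate, and simplify by the Woodbury identity. Singular covariances need a further argument. Briol et al. [2025] also derive the Gaussian embedding by completing the square.

**Convolution.** One can view the kernel as a normal density and quote

$$\mathcal N(0,\gamma^2I)*\mathcal N(0,\Sigma)*\mathcal N(0,\Sigma)=\mathcal N(0,\gamma^2I+2\Sigma).$$

See Nishiyama and Fukumizu [2014] and Kanagawa et al. [2019, App. B.3]. This is the shortest route on the page, but the quoted identity is the theorem in another form. Indeed, if $f$ is the density of the left side, then (1) reads $\mathrm{MMD}^2=2(2\pi\gamma^2)^{d/2}(f(0)-f(\Delta))$. Since $f$ vanishes at infinity, knowing the MMD for all $\Delta$ is the same as knowing $f$.

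The proof of the identity must therefore be counted. The standard proofs use direct integration as above, or characteristic functions and their uniqueness theorem, or rotation invariance. For the last method, see Eisenberg and Sullivan [2008]; with covariance matrices it also requires a reduction to one dimension or an orthogonal factorization.

Appendix A uses none of these results, and does not even use that $X-Y$ is normal. Its analytic inputs are affine changes of variable and Tonelli's theorem. The only matrix it inverts, and the only determinant it takes, are those in the statement.

### 3.2 Example: Gaussian Kernel, Normal Distributions with Shifted Mean

**Theorem 1** (Reddi et al. [2014], Theorem 2)**.** *Let $p=\mathcal N(\mu_1,\Sigma)$ and $q=\mathcal N(\mu_2,\Sigma)$ on $\mathbb R^d$, with $\Sigma$ positive semidefinite. For the Gaussian kernel with any bandwidth $\gamma>0$,*

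$$\mathrm{MMD}^2(p,q)=2\left(\frac{\gamma^2}{2}\right)^{d/2}\frac{1-\exp\left(-\Delta^\top(\Sigma+\gamma^2I/2)^{-1}\Delta/4\right)}{|\Sigma+\gamma^2I/2|^{1/2}}.$$

The idea is to split the mean difference as $\Delta=\gamma^2v+2\Sigma v$. The first part stays in the kernel, and a translation moves the second part into the density of the data. The two parts create opposite linear terms in the exponent, so $\mathbb E\,k(X,Y)$ is an explicit multiple of $\mathbb E\,k(X,X')$.

### 3.3 Example: Gaussian Kernel, Normal Distributions with One Changed Variance

**Theorem 2.** *Let $p=\mathcal N(0,\sigma^2)^{\otimes(d-1)}\otimes\mathcal N(0,\tau^2)$ and $q=\mathcal N(0,\sigma^2)^{\otimes d}$. For the Gaussian kernel, there is a $\xi$ between $\sigma^2$ and $\tau^2$ such that*

$$\mathrm{MMD}^2(p,q)=\frac{3(\tau^2-\sigma^2)^2}{4\gamma^4\,(1+2\sigma^2/\gamma^2)^{(d-1)/2}\,(1+2\xi/\gamma^2)^{5/2}}.$$

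The constants differ from those in Theorem 3 of Reddi et al. Their calculation corresponds to the kernel $\exp(-\|x-y\|^2/\gamma^2)$, and its Taylor approximations lose a factor of 3. The order $d^{-2}$ at $\gamma=\sigma\sqrt d$ is unaffected.

### 3.4 The Best Bandwidth and the Median Heuristic

For spherical Gaussians with a fixed mean separation, the median heuristic selects a bandwidth of order $\sigma\sqrt d$. Theorem 1 shows that this is the best order for the population MMD.

**Corollary 1.** *In Theorem 1, let $\Sigma=\sigma^2I$ with $\sigma>0$, let $\Delta\ne0$, and put*

$$G=\frac{\|\Delta\|^2}{\gamma^2(1+2\sigma^2/\gamma^2)^{d/2+1}},\qquad t=\frac{\|\Delta\|^2}{2(\gamma^2+2\sigma^2)}.$$

*Then $(1-t/2)\,G\le\mathrm{MMD}^2(p,q)\le G$, and $G$ is largest at $\gamma=\sigma\sqrt d$. If $\|\Delta\|/\sigma$ is fixed and $d\to\infty$, then*

$$\sup_{\gamma>0}\mathrm{MMD}^2(p,q)\sim\frac{\|\Delta\|^2}{e\,\sigma^2d}.$$

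### 3.5 Example: Laplace Kernel, Laplace Distributions with Shifted Mean

Let $\mathrm{Laplace}(\mu,\sigma)$ have density $e^{-|x-\mu|/\sigma}/2\sigma$.

**Theorem 3.** *Let $p=\otimes_{i=1}^d\mathrm{Laplace}(\mu_{1,i},\sigma)$ and $q=\otimes_{i=1}^d\mathrm{Laplace}(\mu_{2,i},\sigma)$. Put*

$$\psi=\frac\sigma\gamma,\qquad\beta=\frac{2+\psi}{2(1+\psi)^2},\qquad L=\frac{\beta^{d-1}\|\Delta\|^2}{2\sigma\gamma(1+\psi)^2}.$$

*For the Laplace kernel with any bandwidth $\gamma>0$,*

$$\left(1-\frac{(1+2\psi)\|\Delta\|_\infty^2}{12\sigma^2}-\frac{\|\Delta\|^2}{8\sigma\gamma}\right)L\;\le\;\mathrm{MMD}^2(p,q)\;\le\;L.$$

The factor $\beta^{d-1}$ already appears in the appendix of Reddi et al., but their Theorem 4 reports $\|\Delta\|^2/(2\sigma\gamma(1+\psi)^d)$. At $\gamma=\sigma d$, the ratio of $L$ to this expression tends to $e^{-1/2}$. The order $1/d$ is thus the same, while the constant changes.

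The proof replaces their piecewise double integrals by moments of a spectral measure. It uses the Fourier representation that they apply in the Gaussian case. Tolstikhin et al. [2016, Proposition 3] use spectral second moments in a related way for shifted Gaussians.

## 4 Conclusion

The Gaussian MMD formula follows from two facts. Shifting the mean multiplies the expected kernel by an explicit factor, and averaging translates of the kernel preserves its integral. The first fact gives the exponential in the formula, and the second gives the determinant.

## References

I. Alon, A. Globerson, and A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.

C. M. Bishop. *Pattern Recognition and Machine Learning*. Springer, 2006.

F.-X. Briol, A. Gessner, T. Karvonen, and M. Mahsereci. A dictionary of closed-form kernel mean embeddings. arXiv:2504.18830, 2025.

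R. H. Cameron and W. T. Martin. Transformations of Wiener integrals under translations. *Annals of Mathematics*, 45:386–396, 1944.

R. M. Dudley. Course notes on sums of independent normal variables. MIT, undated. math.mit.edu/~rmd/650/addnormals.pdf.

B. Eisenberg and R. Sullivan. Why is the sum of independent normal random variables normal? *Mathematics Magazine*, 81(5), 2008.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

H. Kanagawa, W. Jitkrittum, L. Mackey, K. Fukumizu, and A. Gretton. A kernel Stein test for comparing latent variable models. arXiv:1907.00586, 2019.

Y. Nishiyama and K. Fukumizu. Characteristic kernels and infinitely divisible distributions. arXiv:1403.7304, 2014.

S. J. Reddi, A. Ramdas, B. Póczos, A. Singh, and L. Wasserman. Kernel MMD, the median heuristic and distance correlation in high dimensions. arXiv:1406.2083, June 2014. Later version: On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions.

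C. Saunders, A. Gammerman, and V. Vovk. Ridge regression learning algorithm in dual variables. In *Proceedings of ICML*, 1998.

I. Tolstikhin, B. K. Sriperumbudur, and K. Muandet. Minimax estimation of kernel mean embeddings. arXiv:1602.04361, 2016.

# Appendix

## A Proof of Theorem 1

*Proof.* Write $X-Y=\Delta+MZ$, where $M=[\,\Sigma^{1/2},\,-\Sigma^{1/2}\,]$ and $Z$ is standard normal in $\mathbb R^{2d}$. By (1), $\mathrm{MMD}^2=2g(0)-2g(\Delta)$, where

$$g(u)=\mathbb E\,e^{-\|u+MZ\|^2/2\gamma^2}=(2\pi)^{-d}\int e^{-\frac12\left(\|z\|^2+\gamma^{-2}\|u+Mz\|^2\right)}\,dz.$$

*Shift.* The matrix $C=\gamma^2I+MM^\top$ is positive definite. Write $u=Cv$ and replace $z$ by $z-M^\top v$. The bracket in the exponent becomes

$$\|z-M^\top v\|^2+\gamma^{-2}\|\gamma^2v+Mz\|^2=\|z\|^2+\gamma^{-2}\|Mz\|^2+v^\top Cv,$$

because the cross terms $\mp2v^\top Mz$ cancel. Hence

$$g(u)=g(0)\,e^{-u^\top C^{-1}u/2}.\tag{2}$$

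*Total mass.* Integrate (2) over $u\in\mathbb R^d$. The left side is an average of translates of $e^{-\|u\|^2/2\gamma^2}$, so by Tonelli's theorem its integral is $(2\pi)^{d/2}\gamma^d$. The right side has integral $(2\pi)^{d/2}|C|^{1/2}g(0)$, by the substitution $u=C^{1/2}w$. Hence

$$g(0)=\gamma^d\,|C|^{-1/2}.\tag{3}$$

Therefore $\mathrm{MMD}^2=2\gamma^d|C|^{-1/2}\big(1-e^{-\Delta^\top C^{-1}\Delta/2}\big)$. This is the claim, since $C=2(\Sigma+\gamma^2I/2)$. $\square$

## B Proof of Theorem 2

*Proof.* The derivation of (3) holds for every $d\times2d$ matrix $M$. Taking $M=[\,\Sigma_1^{1/2},\,-\Sigma_2^{1/2}\,]$ shows that independent centered normal vectors with covariances $\Sigma_1,\Sigma_2$ have expected kernel $|I+(\Sigma_1+\Sigma_2)/\gamma^2|^{-1/2}$. With $F(s)=(1+2s/\gamma^2)^{-1/2}$, equation (1) becomes

$$\mathrm{MMD}^2=F(\sigma^2)^{d-1}\left[F(\sigma^2)+F(\tau^2)-2F\left(\tfrac{\sigma^2+\tau^2}{2}\right)\right].$$

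By the mean value theorem for second differences, the bracket equals $\frac14(\tau^2-\sigma^2)^2F''(\xi)$ for some $\xi$ between $\sigma^2$ and $\tau^2$. Finally, $F''(\xi)=3\gamma^{-4}(1+2\xi/\gamma^2)^{-5/2}$. $\square$

## C Proof of Corollary 1

*Proof.* Theorem 1 gives $\mathrm{MMD}^2=G\,(1-e^{-t})/t$, and $1-t/2\le(1-e^{-t})/t\le1$. With $x=\gamma^2/\sigma^2$,

$$G=\frac{\|\Delta\|^2}{\sigma^2}\,\frac{x^{d/2}}{(x+2)^{d/2+1}},\qquad\frac{\partial\log G}{\partial x}=\frac{d-x}{x(x+2)}.$$

So $G$ is largest at $x=d$, where it equals $\|\Delta\|^2/\big(\sigma^2(d+2)(1+2/d)^{d/2}\big)$. At this bandwidth $t\to0$ as $d\to\infty$, which gives the last claim. $\square$

## D Proof of Theorem 3

*Proof.* We use two standard characteristic functions. A centered Cauchy variable of scale $1/\gamma$ has characteristic function $e^{-|s|/\gamma}$, and $V\sim\mathrm{Laplace}(0,\sigma)$ has characteristic function $r(s)=1/(1+\sigma^2s^2)$.

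Let $T$ have $d$ independent coordinates with this Cauchy law, so that $k(x,y)=\mathbb E\,e^{iT^\top(x-y)}$. By (1) and Fubini's theorem,

$$\mathrm{MMD}^2=2\,\mathbb E\Big[\big(1-\cos(\Delta^\top T)\big)\prod_{j=1}^d r(T_j)^2\Big].\tag{4}$$

Put $R=r(T_1)$, and note that $\sigma^2T_1^2R=1-R$. Fubini's theorem also gives

$$\mathbb E R=\mathbb E\,e^{-|V|/\gamma}=\frac1{1+\psi}.$$

Apply $-\frac\sigma2\,\partial_\sigma$ to both sides. This operator sends $R$ to $R(1-R)$, which is bounded, so it passes under the expectation. We obtain the first identity below, and the other two follow by subtracting it from $\mathbb E R$ and $\mathbb E(1-R)$:

$$\mathbb E\,R(1-R)=\frac{\psi}{2(1+\psi)^2},\qquad\mathbb E R^2=\beta,\qquad\mathbb E(1-R)^2=\frac{\psi(1+2\psi)}{2(1+\psi)^2}.$$

Let $W$ have independent coordinates, each with the law of $T_1$ reweighted by $R^2/\beta$. These coordinates are symmetric, with second and fourth moments

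$$a=\frac{\mathbb E\,R(1-R)}{\sigma^2\beta}=\frac1{\sigma\gamma(2+\psi)},\qquad b=\frac{\mathbb E(1-R)^2}{\sigma^4\beta}=\frac{(1+2\psi)\,a}{\sigma^2}.$$

With $S=\Delta^\top W$, equation (4) reads $\mathrm{MMD}^2=\beta^d\,\mathbb E[2(1-\cos S)]$. Independence and symmetry give

$$\mathbb E S^2=a\|\Delta\|^2,\qquad\mathbb E S^4\le b\,\|\Delta\|_\infty^2\|\Delta\|^2+3a^2\|\Delta\|^4.$$

Now take expectations in $S^2-S^4/12\le2(1-\cos S)\le S^2$. Since $\beta^da\|\Delta\|^2=L$ and $a\le1/(2\sigma\gamma)$, both bounds follow. $\square$
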